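# When Does Reward Scaling Break the MAML Landscape?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Model-Agnostic Meta-Learning (MAML) on tasks that differ only in the scale of their costs. Molybog and Lavaei showed by example that such tasks can produce spurious local minima. We determine the step size at which this can begin. With one adaptation step, rescaling is harmless throughout the range of their single-task theorem. With $K$ steps on a sublevel set of an LQR cost, the worst-case critical step size is $(\log K+O(1))/((\Lambda-\lambda)K)$, where $\lambda<\Lambda$ are the extreme eigenvalues of the Hessian at the optimum. The worst-case optimality gap of a local minimum is $\Theta(K^{-2\Lambda/(\Lambda-\lambda)})$. Two copies of one explicit task attain both bounds. For a benign task with a saddle point, the gap need not decay at all.

## Introduction

MAML (Finn, Abbeel, and Levine 2017) seeks an initialization from which $K$ gradient steps of size $\eta$ perform well on a random task. Molybog and Lavaei (2021) proposed to judge it by the landscape of its objective. They proved that a single task without spurious local minima passes this property to the objective when $\eta<1/M$, where $M$ bounds the Hessian. They also plotted spurious minima for two scalar control tasks with proportional costs, and suggested a normalized adaptation step as a remedy.

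This leaves open how far the single-task theorem extends to rescaled tasks for the unmodified algorithm. We answer with matching upper and lower bounds:

- For $K=1$, the theorem extends to every family of rescaled tasks under the same condition $\eta<1/M$.
- For large $K$, it extends up to a step size of order $(\log K)/K$, and in general no further. For linear-quadratic tasks we find the exact leading constant and the exact order of the worst spurious minimum.
- If the task has a saddle point, two nearly equal scales and an arbitrarily small step can produce a spurious minimum at almost half the height of the saddle.

The obstruction comes from discretization. Rescaling a cost changes the effective step size, which slightly moves the invariant curves of gradient descent. Spurious minima form when the curves of two tasks cross.

### Linear-Quadratic Regulator

An LQR task assigns to a stabilizing gain $W$ the cost
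$$C(W)=\mathbb E\sum_{t\ge0}\xi_t^\top(Q+W^\top RW)\xi_t,\qquad \xi_{t+1}=(A-BW)\xi_t .$$
We assume that $(A,B)$ is stabilizable and that $Q$, $R$ and $\mathbb E\,\xi_0\xi_0^\top$ are positive definite. Then $C$ is analytic on the open set of stabilizing gains and has compact sublevel sets. It has a unique stationary point $W^*$, at which the Hessian is positive definite (Fazel et al. 2018; Bu et al. 2019). These are the only facts about LQR that we quote.

### Model-Agnostic Meta-Learning (MAML)

Let $f$ be a cost on an open set $\mathcal W\subseteq\mathbb R^n$, and put $F_s(w)=w-s\nabla f(w)$. A *rescaled family* consists of finitely many tasks $\alpha_if$ with $\alpha_i\in(0,1]$, drawn with probabilities $p_i>0$. After division by the mean scale, its $K$-step MAML objective is
$$h(w)=\sum_i\omega_i\,f\big(F_{s_i}^K(w)\big),\qquad s_i=\eta\alpha_i,\qquad \omega_i=\frac{p_i\alpha_i}{\sum_jp_j\alpha_j},\tag{1}$$
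where $F_s^K$ is the $K$-fold composition. A minimizer of $f$ is fixed by every $F_s$, so $\min h=\min f$.

Earlier guarantees do not determine the landscape of (1). Finn et al. (2019) prove convexity of the one-step objective for strongly convex tasks and small steps. Fallah, Mokhtari, and Ozdaglar (2020) prove convergence to stationary points. Ji, Yang, and Liang (2022) extend this to $K$ steps for $\eta<(2^{1/(2K)}-1)/M$, which keeps $\eta K$ bounded. Wang et al. (2020) bound the gap of a stationary point by an approximation error of the model class. For one-step LQR, Musavi and Dullerud (2023) obtain stationarity under common dynamics, and Toso et al. (2024) obtain optimality up to a bias that grows with task heterogeneity. Our upper bounds allow arbitrarily different scales and unbounded $\eta K$. We know of no earlier sharp threshold or gap for rescaled tasks.

Two techniques are borrowed. The vector field in Lemma 1 comes from backward error analysis (Hairer, Lubich, and Wanner 2006), and is the gradient of the modified loss of Barrett and Dherin (2021). The curves in Lemma 2 are built by the parameterization method (Cabré, Fontich, and de la Llave 2003) and compared to first order in the spirit of Melnikov's method. The effect of discretization on stable manifolds was studied by Beyn (1987).

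### Notation

A function is *$\varepsilon$-global* if the value at each of its local minimizers is within $\varepsilon$ of its infimum (Molybog and Lavaei 2021). It is *global* if this holds with $\varepsilon=0$ (Josz et al. 2018). The letter $c$ denotes a large positive constant that may change between occurrences and never depends on $K$ or $\eta$. We write $u\asymp v$ when $u/c\le v\le cu$. Logarithms are natural, and $e_2=(0,1)^\top$.

## Main results

We first prove upper bounds for one and for several adaptation steps. We then give two examples that show their limits. The longer proofs are in the Appendix.

### Single adaptation step

**Theorem 1.** *Let $K=1$ and let $f$ be twice continuously differentiable. Suppose that the segment from $w$ to $F_\eta(w)$ lies in $\mathcal W$, that $\|\nabla^2f\|\le M$ on it, and that $\eta<1/M$. Then every rescaled family satisfies*
$$\|\nabla h(w)\|\ge(1-\eta M)^2\|\nabla f(w)\|.$$
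*If the hypothesis holds at every $w\in\mathcal W$ and $f$ is $\varepsilon$-global, then $h$ is $\varepsilon$-global.*

*Proof.* Let $g=\nabla f(w)$ and $g^i=\nabla f(w-s_ig)$. For $s_i\le s_j$ we have $\|g^i\|\ge(1-s_iM)\|g\|$ and $\|g^j-g^i\|\le(s_j-s_i)M\|g\|$. Hence
$$\langle g^i,g^j\rangle\ge\|g^i\|\big(\|g^i\|-\|g^j-g^i\|\big)\ge(1-\eta M)^2\|g\|^2\ge0.$$
Put $u=\sum_i\omega_ig^i$ and $u'=\sum_i\omega_is_ig^i$. Expanding the squared norms gives $\|u\|\ge(1-\eta M)\|g\|$ and $\|u'\|\le\eta\|u\|$. The inequality follows because $\nabla h(w)=u-\nabla^2f(w)u'$.

A local minimizer $\bar w$ of $h$ is therefore stationary for $f$, so $h(\bar w)=f(\bar w)$. Steps shorter than $1/M$ do not increase $f$, so $h\le f$ and $\bar w$ is a local minimizer of $f$. Thus $h(\bar w)\le\inf f+\varepsilon\le\inf h+\varepsilon$. ∎

In particular, at each spurious minimum plotted by Molybog and Lavaei, the condition $\eta\|\nabla^2C\|<1$ must fail somewhere along the adaptation step.

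The threshold $1/M$ is best possible even for one convex task. Given $\eta>1/M$, choose $f$ on $\mathbb R$ with $f'(0)=0$ and $0<f''\le M$, such that $\eta f''\le\frac12$ on $[0,\frac12]$ and $\eta f''>1$ exactly on $(1,1+\delta)$. For small $\delta$, the map $F_\eta$ has a positive local minimum at $1+\delta$. This point is a spurious local minimizer of $h$.

### Several adaptation steps

**Assumption 1.** *The function $f$ is four times continuously differentiable, $\mathcal S$ is a nonempty compact sublevel set of $f$, and the numbers $\lambda<\Lambda$ satisfy one of the following:*

- *(A) the spectrum of $\nabla^2f(w)$ lies in $[\lambda,\Lambda]$ for all $w\in\mathcal S$;*
- *(B) $\lambda>0$, $f$ has exactly one stationary point $w^*$ in $\mathcal S$, and the spectrum of $\nabla^2f(w^*)$ lies in $[\lambda,\Lambda]$.*

Every LQR cost satisfies (B) on every nonempty sublevel set. Case (A) allows $\lambda<0$ and saddle points.

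Let $M$ bound $|\lambda|$, $|\Lambda|$ and $\|\nabla^2f\|$ on a compact neighborhood of $\mathcal S$ in $\mathcal W$. We always take $\eta_0\le1/(4M)$ so small that $F_s(\mathcal S)$ lies in this neighborhood for $0\le s\le\eta_0$. Taylor's theorem then gives
$$f(F_s(w))\le f(w)-\tfrac s2\|\nabla f(w)\|^2\qquad(w\in\mathcal S,\ 0\le s\le\eta_0).\tag{2}$$
Thus adaptation segments stay in $\mathcal S$, and $h\le f$ there. For a single task, $\nabla h(w)$ is an invertible matrix times $\nabla f(w)$, so no value of $K$ creates a new stationary point. For several tasks we have the following bounds.

**Theorem 2.** *Under Assumption 1, there are $c,\eta_0>0$ such that the following hold for all $K\ge1$, all $\eta\le\eta_0$ and all rescaled families.*

*(a) If $f$ is global on $\mathcal S$ and*
$$\eta\le\frac{\log K-c}{(\Lambda-\lambda)K},\tag{3}$$
*then $h$ is global on $\mathcal S$.*

*(b) In case (B), $h$ is $\varepsilon_K$-global on $\mathcal S$, where $\varepsilon_K=cK^{-2\Lambda/(\Lambda-\lambda)}$. Moreover,*
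$$h(w)-\min h\le c\|\nabla h(w)\|+\varepsilon_K\qquad(w\in\mathcal S),$$
*and the term $\varepsilon_K$ can be dropped when (3) holds.*

The proof finds one descent direction for all tasks. If adaptation followed the gradient flow $\phi_t$, then $-\nabla f$ would serve, because $\langle\nabla(f\circ\phi_t),\nabla f\rangle=\|\nabla f\circ\phi_t\|^2$. For discrete steps we use the corrected field
$$v_\sigma=\nabla f+\tfrac\sigma2\nabla^2f\,\nabla f.$$

**Lemma 1.** *Under Assumption 1, for small enough $\eta_0$, all $s\in(0,\eta_0]$, $\sigma\in[0,\eta_0]$ and $w\in\mathcal S$ satisfy*
$$\big\|\nabla F_s^K(w)\,v_\sigma(w)-v_s(F_s^K(w))\big\|\le c\,\big(|s-\sigma|+Ks^3\big)e^{-\lambda sK}\|\nabla f(w)\|.$$

### Two rescaled LQR tasks

Both parts of Theorem 2 are sharp for every condition number $\Lambda/\lambda>1$.

**Theorem 3.** *Let $0<\lambda<\Lambda$. There is an LQR task with one state and two inputs whose Hessian at $W^*$ has eigenvalues $\lambda$ and $\Lambda$, with the following property. There are a closed rectangle $\Omega$ of stabilizing gains at distance $\frac12$ from $W^*$, a nonempty open set $\mathcal V\subset\Omega$, and constants $c,\eta_0>0$ such that, for $\eta\le\eta_0$ and $\alpha\in(\lambda/\Lambda,1)$, the objective of the two equiprobable tasks $C$ and $\alpha C$ satisfies:*

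*(a) $h-\min h\ge(1-\eta\Lambda)^{2K}/c$ on $\Omega$.*

*(b) If*
$$\eta\ge\frac{\log K+c}{(\Lambda-\lambda)K}\qquad\text{and}\qquad\alpha=1-\frac1{\eta K},\tag{4}$$
*then $h$ has a local minimizer in the interior of $\Omega$, and the gradient flow of $h$ started in $\mathcal V$ never leaves $\Omega$.*

*(c) For any fixed $\eta$ and $\alpha$, $h$ has a local minimizer in the interior of $\Omega$ for all sufficiently large $K$.*

On any sublevel set containing $\Omega$, conditions (3) and (4) show that the critical step size of this task is
$$\frac{\log K+O(1)}{(\Lambda-\lambda)K}.$$
At the smallest step allowed by (4), $\eta^2K$ is bounded, so $(1-\eta\Lambda)^{2K}\asymp K^{-2\Lambda/(\Lambda-\lambda)}$. The largest gap of a local minimum, over all small steps and all rescaled families, is therefore $\Theta(K^{-2\Lambda/(\Lambda-\lambda)})$. The set $\mathcal V$ of trapped initializations does not shrink as $K$ grows.

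Two parameters are necessary. If $n=1$ and $\eta\le\eta_0$, every summand of $h'$ has the sign of $f'$, so the effect cannot appear in one-dimensional plots.

We now describe the construction. Write $z=(x,y)$ and $D=\operatorname{diag}(\Lambda,\lambda)$, and for small $\nu>0$ let
$$f(z)=\tfrac12z^\top Dz+\nu N_\nu(z).$$
We use two choices of $N_\nu$:
$$N_\nu=\tfrac12z^\top Dz\,\frac{u^2-1}{1-\nu u^2},\quad u=1-x-y\qquad(0<\lambda<\Lambda),\tag{5}$$
$$N_\nu=2x^4+x^3y+\tfrac14y^4-x^2y\qquad(\lambda=-1,\ \Lambda=1).\tag{6}$$
With (5), $f(z)=C(W^*+z)-C(W^*)$ for the LQR task given at the end of the Appendix. Choice (6) is used in the next subsection. In both cases $N_\nu=O(\|z\|^3)$ near the origin and $\partial_yN_0(x,0)=\Lambda(x^3-x^2)$.

**Lemma 2.** *For either choice, all small $\nu$ and all $s\in(0,\nu]$, there is a smooth $\gamma_s:[-2,2]\to\mathbb R$ with $\gamma_s(0)=0$ and $\gamma_s'=O(\nu)$. Its graph $\Gamma_s$ is mapped into itself by $F_s$, and $F_s^K=O((1-s\Lambda)^K)$ on $\Gamma_s$. For $s,s'\in(0,\nu]$,*
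$$\gamma_s(x)-\gamma_{s'}(x)=\nu(s-s')\big(\psi(x)+O(\nu)\big),\tag{7}$$
*where*
$$\psi(x)=\Lambda^3x^2\left(\frac{3x}{(3\Lambda-\lambda)^2}-\frac1{(2\Lambda-\lambda)^2}\right).$$
*The implied constants depend only on $\lambda$ and $\Lambda$.*

The positive zero of $\psi$ is
$$x^*=\frac{(3\Lambda-\lambda)^2}{3(2\Lambda-\lambda)^2}\in\Big[\frac{16}{27},\frac43\Big).$$
Hence $\psi(\frac12)<0<\psi(\frac32)$, and the curves of any two distinct step sizes cross between $x=\frac12$ and $x=\frac32$. In the LQR example, each adapted cost has a narrow valley along its curve. Both costs are small at the crossing, but the valleys separate on the way to the optimum.

### Two rescaled tasks with a saddle point

The single-task theorem of Molybog and Lavaei applies to global tasks with saddle points. Theorem 2(b) has no counterpart in that generality.

**Theorem 4.** *There is a coercive global quartic polynomial $f$ on $\mathbb R^2$ whose only stationary points are two global minimizers and a strict saddle at height $\Delta>0$ above them, with the following property. For every $\alpha\in(0,1)$ there are $c,\eta_0>0$ such that, for every $\eta\le\eta_0$ and some $K$ with*
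$$\frac1{c\eta}\le K\le\frac{c\log(1/\eta)}\eta,$$
*the objective of the equiprobable tasks $f$ and $\alpha f$ has a local minimizer $\bar z\in[-2,2]\times[-1,1]$ with*
$$h(\bar z)-\min h\ge\frac{\alpha}{1+\alpha}\Delta-c\eta.$$

Here $\eta=O((\log K)/K)$, and by Theorem 2(a) no smaller order is possible. The scale $\alpha$ may be arbitrarily close to $1$. Thus, when the perturbation theorem of Molybog and Lavaei is applied to multi-step objectives, its closeness tolerance cannot be uniform in $K$ and $\eta$.

## Conclusion

Reward scaling creates no spurious minima for one-step MAML below the step size $1/M$. With $K$ steps, it can first do so at a step size of order $(\log K)/K$. For LQR, we determined the worst-case constant and gap on a fixed sublevel set. Our lower bounds concern explicit tasks, and we have not characterized which LQR tasks attain them.

## Appendix

### Proof of Lemma 1

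Constants in this proof and the next depend only on $f,\mathcal S,\lambda,\Lambda$. In case (B), $w^*$ is the unique minimizer. Taylor's theorem near $w^*$ and compactness elsewhere give
$$\|w-w^*\|^2\asymp\|\nabla f(w)\|^2\asymp f(w)-\min f\qquad(w\in\mathcal S),\tag{8}$$
as well as $\|\nabla^2f(w)-\nabla^2f(w^*)\|\le c\|w-w^*\|$.

Write $w_j=F_s^j(w)$, $g_j=\nabla f(w_j)$ and $H_j=\nabla^2f(w_j)$.

**Lemma 3.** *If $\eta_0$ is small enough, then for $0\le j\le l$,*
$$\|(I-sH_{l-1})\cdots(I-sH_j)\|\le ce^{-\lambda s(l-j)},$$
$$c^{-1}(1-s\Lambda)^l\|g_0\|\le\|g_l\|\le ce^{-\lambda sl}\|g_0\|.$$

*Proof.* We claim that the Hessian on the segment $[w_j,w_{j+1}]$ has spectrum in $[\lambda-\beta_j,\Lambda+\beta_j]$, where $0\le\beta_j\le c$ and $s\sum_j\beta_j\le c$. In case (A), take $\beta_j=0$. In case (B), (2) and (8) show that each step multiplies $f-\min f$ by at most $1-s/c$. The segment is then within $ce^{-sj/c}$ of $w^*$, and we can take $\beta_j=ce^{-sj/c}$.

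Reduce $\eta_0$ so that $s\beta_j\le\frac14$. If $H$ is a Hessian on the segment, or an average of such Hessians, then the spectrum of $I-sH$ lies in
$$\big[(1-s\Lambda)e^{-2s\beta_j},\ e^{-s\lambda+s\beta_j}\big].$$
Also $g_{j+1}=(I-s\bar H_j)g_j$, where $\bar H_j$ is the average Hessian on the segment. Multiplying the bounds over $j$ proves the lemma. ∎

We now estimate the error in one step. Put $g=g_j$, $H=H_j$ and $\zeta=\nabla^3f(w_j)[g,g]$. Taylor's theorem gives
$$g_{j+1}=g-sHg+\tfrac{s^2}2\zeta+O(s^3\|g\|),$$
$$H_{j+1}g_{j+1}=Hg-sH^2g-s\zeta+O(s^2\|g\|).$$
The terms containing $\zeta$ cancel in $v_s(w_{j+1})=g_{j+1}+\frac s2H_{j+1}g_{j+1}$. The remaining main terms are $g-\frac s2Hg-\frac{s^2}2H^2g=(I-sH)v_s(w_j)$. Therefore
$$r_j:=(I-sH_j)v_s(w_j)-v_s(w_{j+1})=O(s^3\|g_j\|).$$
Telescoping gives
$$\nabla F_s^K(w)v_s(w)-v_s(w_K)=\sum_{j<K}(I-sH_{K-1})\cdots(I-sH_{j+1})\,r_j .$$
By Lemma 3, the sum has norm at most $cKs^3e^{-\lambda sK}\|g_0\|$. Replacing $v_s(w)$ by $v_\sigma(w)$ adds $\frac{\sigma-s}2\nabla F_s^K(w)H_0g_0$, whose norm is at most $c|s-\sigma|e^{-\lambda sK}\|g_0\|$. ∎

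### Proof of Theorem 2

Let $c_1$ be a large constant, fixed below. For $K<e^{c_1}$, part (a) is vacuous and part (b) follows by enlarging $c$. Otherwise put
$$T=\frac{\log K-c_1}{\Lambda-\lambda},\qquad\sigma=\frac TK .$$
If $c_1$ is large, then $0\le\sigma\le\eta_0$ and $T^2,T^3\le K$.

Fix $w\in\mathcal S$. Write $g=\nabla f(w)$, $g^i=\nabla f(F_{s_i}^K(w))$, $t_i=s_iK$ and $u_i=|t_i-T|$. Let $E_i$ be the left side of Lemma 1 for $s=s_i$. Since $|s_i-\sigma|+Ks_i^3=(u_i+t_i^3/K)/K$, we have
$$E_i\le\frac cK(1+u_i)^3e^{-\lambda t_i}\|g\|.\tag{9}$$
The chain rule and the inequality $\langle\nabla f,v_s\rangle\ge\frac34\|\nabla f\|^2$ yield
$$\langle\nabla h(w),v_\sigma(w)\rangle\ge\sum_i\omega_i\Big(\tfrac34\|g^i\|^2-E_i\|g^i\|\Big).$$

*Case 1: $t_i\le T$.* Here $(1-s_i\Lambda)^K\ge e^{-\Lambda t_i-\Lambda^2t_i^2/K}$, so Lemma 3 gives $\|g\|\le ce^{\Lambda t_i}\|g^i\|$. By (9),
$$E_i\le ce^{-c_1}(1+u_i)^3e^{-(\Lambda-\lambda)u_i}\|g^i\|.$$
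The constant $c$ does not depend on $c_1$, and the factor involving $u_i$ is bounded. Fix $c_1$ so that $E_i\le\frac14\|g^i\|$.

*Case 2: $t_i>T$.* This does not occur under (3), so we need it only in case (B). There $\lambda>0$, and (9) gives
$$E_i\le\frac cKe^{-\lambda T}\le cK^{-\Lambda/(\Lambda-\lambda)}.$$
For these tasks we use $E_i\|g^i\|\le\frac14\|g^i\|^2+E_i^2$.

Combining the two cases,
$$\langle\nabla h(w),v_\sigma(w)\rangle\ge\tfrac12\sum_i\omega_i\|g^i\|^2-E,\tag{10}$$
where $E=0$ under (3), and $E=cK^{-2\Lambda/(\Lambda-\lambda)}$ is always valid in case (B).

Let $w$ be a local minimizer of $h$ on $\mathcal S$. If $g\ne0$, then $-v_\sigma(w)$ is a descent direction for $f$ and so points into $\mathcal S$. If $g=0$, then $v_\sigma(w)=0$. In both cases the left side of (10) is at most zero.

Under (3), every $g^i$ therefore vanishes, and Lemma 3 gives $g=0$. Then $h(w)=f(w)$. Since $h\le f$, the point $w$ is a local minimizer of $f$ on $\mathcal S$, hence a global one. This proves (a).

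In case (B), (8) gives $h(w)-\min h\le c\sum_i\omega_i\|g^i\|^2$ for all $w\in\mathcal S$. Together with (10) and $\|v_\sigma\|\le c$, this proves every assertion of (b). ∎

### Proof of Lemma 2

Constants here depend only on $\lambda$ and $\Lambda$. Put $q=1-s\Lambda\ge\frac12$. We look for a curve $P_s(\tau)=(\tau,0)+p_s(\tau)$ such that
$$F_s(P_s(\tau))=P_s(q\tau).\tag{11}$$

*Step 1: a fixed-point equation.* Real power series with finite norm $\|\sum_ju_j\tau^j\|_*=\sum_j|u_j|4^j$ form a Banach algebra. This norm bounds both the values and the derivative of a series on $[-3,3]$. Let $\mathcal X$ be the space of pairs of such series without constant or linear terms, normed by the sum of the two norms.

For $p$ in the closed unit ball of $\mathcal X$, let $(X,Y)=(\tau,0)+p$ and $\Phi_\nu(p)=\nabla N_\nu(X,Y)$. Since $\|1-X-Y\|_*\le6$, the denominator in (5) has an inverse of norm at most $2$ when $\nu\le1/72$. In both examples, $\Phi_\nu(p)$ is a polynomial in $X$, $Y$, $\nu$ and this inverse. It lies in $\mathcal X$ because $\nabla N_\nu=O(\|z\|^2)$. Thus $\Phi_\nu$ is bounded and Lipschitz on the ball, uniformly in $\nu$, and $\Phi_\nu-\Phi_0=O(\nu)$.

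Let
$$d_j(s)=\frac{1-q^j}{s}=\Lambda\sum_{i=0}^{j-1}q^i,$$
and let $\mathcal L_s$ act on $\mathcal X$ by multiplying the coefficient of $\tau^j$ by $(d_j(s)I-D)^{-1}$. Comparing coefficients shows that (11) is equivalent to
$$p_s=\nu\mathcal L_s\Phi_\nu(p_s).$$

For $j\ge2$ we have $d_j\ge\frac32\Lambda$, so $d_j-\lambda\ge d_j-\Lambda\ge d_j/3$. Also
$$|d_j'(s)|=\Lambda^2\sum_{i=0}^{j-2}(i+1)q^i\le d_j(s)^2.$$
It follows that $\|\mathcal L_s\|\le2/\Lambda$ and $\|\mathcal L_s-\mathcal L_{s'}\|\le9|s-s'|$. For small $\nu$, the contraction principle gives a solution with $\|p_s\|_*=O(\nu)$.

*Step 2: the graph.* Write $P_s=(X_s,Y_s)$. On $[-3,3]$ we have $X_s'=1+O(\nu)$ and $Y_s'=O(\nu)$. Hence $\gamma_s=Y_s\circ X_s^{-1}$ is defined on $[-2,2]$, with $\gamma_s(0)=0$ and $\gamma_s'=O(\nu)$. Equation (11) gives the invariance of $\Gamma_s$, and $F_s^K(P_s(\tau))=P_s(q^K\tau)=O(q^K)$.

*Step 3: dependence on the step.* Subtracting the fixed-point equations gives
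$$p_s-p_{s'}=\nu(\mathcal L_s-\mathcal L_{s'})\Phi_\nu(p_s)+\nu\mathcal L_{s'}\big(\Phi_\nu(p_s)-\Phi_\nu(p_{s'})\big).$$
This first implies $\|p_s-p_{s'}\|_*=O(\nu|s-s'|)$, and then
$$p_s-p_{s'}=\nu(\mathcal L_s-\mathcal L_{s'})\Phi_0(0)+O(\nu^2|s-s'|).$$
The second component of $\mathcal L_s\Phi_0(0)$ is
$$\frac{\Lambda\tau^3}{3\Lambda-3s\Lambda^2+s^2\Lambda^3-\lambda}-\frac{\Lambda\tau^2}{2\Lambda-s\Lambda^2-\lambda}.$$
Its derivative in $s$ is $\psi(\tau)+O(s)$. As $s,s'\le\nu$, we obtain
$$Y_s(\tau)-Y_{s'}(\tau)=\nu(s-s')\big(\psi(\tau)+O(\nu)\big).$$

Finally, let $\tau=X_s^{-1}(x)$ and $\tau'=X_{s'}^{-1}(x)$. Then $\tau=x+O(\nu)$ and $\tau-\tau'=O(\nu|s-s'|)$. Hence $Y_{s'}(\tau)-Y_{s'}(\tau')=O(\nu^2|s-s'|)$, and (7) follows. ∎

### Proof of Theorem 3

Use (5), with coordinates centered at $W^*$, so that $\min h=0$. Put
$$\mathcal U=[-2,2]\times[-1,1],\qquad\Omega=[\tfrac12,\tfrac32]\times[-1,1].$$
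Take $\eta_0\le\nu$. Until Step 4, constants depend only on $\lambda$ and $\Lambda$, and $\nu$ is small in terms of them.

The two steps are $s_1=\eta$ and $s_2=\alpha\eta$, and both weights are at least $\lambda/(2\Lambda)$. Define
$$a_i=(1-s_i\lambda)^K,\qquad b_i=(1-s_i\Lambda)^K,\qquad\rho=\nu(s_1-s_2),$$
$$\delta_i(z)=y-\gamma_{s_i}(x),\qquad m(z)=\max_i|\delta_i(z)|.$$

*Step 1: the adapted points.* On $\mathcal U$ we have $f\asymp\|z\|^2$ and
$$F_s(z)=(I-sD)z+O(\nu s\|z\|^2),\qquad\nabla F_s(z)=I-sD+O(\nu s\|z\|).$$
Thus $F_s$ maps $\mathcal U$ into itself, and $\|F_s(z)\|\le(1-s\lambda/2)\|z\|$. In particular $s\sum_j\|F_s^j(z)\|=O(1)$. Expanding the product of the Jacobians and using $\|I-sD\|=1-s\lambda$ gives
$$\nabla F_{s_i}^K=\operatorname{diag}(b_i,a_i)+O(\nu a_i)\quad\text{on }\mathcal U.$$

Integrate this along the vertical segment from $\Gamma_{s_i}$ to $z$. By Lemma 2,
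$$F_{s_i}^K(z)=a_i\delta_i\big(e_2+O(\nu)\big)+O(b_i).$$
Since $a_1\le a_2$ and $b_1\le b_2$, it follows that
$$a_1m/c-cb_2\le\sqrt h\le c(a_2m+b_2).\tag{12}$$
By the chain rule and $\nabla f(z)=Dz+O(\nu\|z\|)$, we also get
$$\nabla(f\circ F_{s_i}^K)=\lambda a_i^2\delta_i\big(e_2+O(\nu)\big)+O(a_ib_i).\tag{13}$$

*Step 2: a barrier.* On the horizontal sides of $\Omega$ we have $m\ge\frac12$. On its vertical sides, (7) gives $|\delta_1-\delta_2|\ge\rho/c$. Hence
$$m\ge\rho/c\quad\text{on }\partial\Omega.\tag{14}$$
The two curves cross at an interior point of $\Omega$, where $m=0$.

For fixed $\eta$ and $\alpha>\lambda/\Lambda$, we have $b_2/a_1\to0$ as $K\to\infty$. By (12) and (14), the value of $h$ at the crossing is eventually below $\min_{\partial\Omega}h$. The minimum over $\Omega$ is then attained in the interior, which proves (c).

*Step 3: the threshold and the trapped initializations.* Assume (4), with a constant larger than both $\Lambda$ and $2\log(1/\nu)$. Then $\alpha>\lambda/\Lambda$ and $s_1-s_2=1/K$. Consequently
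$$a_2\le e^{2\lambda}a_1,\qquad b_2\le e^{2\Lambda}b_1,\qquad\frac{b_1}{a_1}\le e^{-(\Lambda-\lambda)\eta K}\le\frac{\nu^2}K=\nu\rho.$$
By (12) and (14), there is $\theta>0$, independent of $\nu$, such that
$$z\in\Omega,\quad m(z)\le2\theta\rho\quad\Longrightarrow\quad h(z)<\min_{\partial\Omega}h.\tag{15}$$
The crossing point satisfies the hypothesis, so $h$ has a local minimizer in the interior of $\Omega$.

Choose $r>0$, independent of $\nu$, such that $J=[x^*-r,x^*+r]\subset(\frac12,\frac32)$ and $|\psi|\le\theta/4$ on $J$. By (7), $|\delta_1-\delta_2|\le\theta\rho/2$ for $x\in J$. Set
$$\mathcal V=\{|x-x^*|<r/2,\ |y|<\tfrac12\}.$$

At a point of $J\times[-1,1]$ with $|\delta_1|\ge\theta\rho$, we have $\delta_2/\delta_1\in[\frac12,\frac32]$. Since $a_ib_i=O(a_1^2\nu\rho)$, equation (13) gives
$$\nabla h=\kappa\,\big(e_2+O(\nu)\big),\qquad\kappa=\lambda\sum_i\omega_ia_i^2\delta_i .$$
Here $\kappa$ has the sign of $\delta_1$, and $|\kappa|\ge\lambda a_1^2\theta\rho/2$. At such points the gradient flow satisfies
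$$\frac d{dt}|\delta_1|\le-\frac{|\kappa|}2,\qquad|\dot x|=O(\nu|\kappa|).$$

Start the flow in $\mathcal V$. Until $|\delta_1|\le\theta\rho$, the coordinate $x$ moves by $O(\nu)<r/2$ in total, and $|y|\le\frac12+O(\nu)$. The flow therefore reaches $|\delta_1|\le\theta\rho$ in finite time without leaving $J\times[-1,1]$. At that time (15) applies. Since $h$ does not increase along the flow, it never reaches $\partial\Omega$. This proves (b).

*Step 4: the gap.* Now fix $\nu$ and a sublevel set $\mathcal S\supset\mathcal U$, and reduce $\eta_0$ so that Lemma 3 applies. For $z\in\Omega$, that lemma and (8) give
$$h(z)\ge\omega_1f(F_\eta^K(z))\ge(1-\eta\Lambda)^{2K}\|z\|^2/c.$$
Since $\|z\|\ge\frac12$ on $\Omega$, this proves (a). ∎

### Proof of Theorem 4

Use (6) with a small fixed $\nu\le1/100$, and let $\mathcal U$ be as above. The constant $c$ may now depend on $\nu$ and $\alpha$, while constants in $O(\cdot)$ are absolute.

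*Step 1: the task is global.* Young's inequality gives $|x^3y|\le\frac32x^4+\frac1{32}y^4$, so $f$ is coercive. With $(X,Y)=\sqrt\nu\,(x,y)$, the stationarity equations are
$$X(1+8X^2+3XY-2\sqrt\nu\,Y)=0,\qquad Y^3-Y=\sqrt\nu X^2-X^3.$$
The second equation forces $|Y|\le1+|X|$. The bracket in the first is then at least $5X^2-3.2|X|+0.8>0$. Thus $X=0$ and $Y\in\{0,\pm1\}$. The origin is a strict saddle with value $0$. The other two points have the value $-\Delta$, where $\Delta=1/(4\nu)$, and are the global minimizers.

*Step 2: a region enclosed by the curves.* Take $\eta_0\le\nu$ so that (2) holds on a sublevel set containing $\mathcal U$. Let $s_1=\eta$ and $s_2=\alpha\eta$. The smaller weight is $\omega_2=\alpha/(1+\alpha)$.

The function $\gamma_{s_1}-\gamma_{s_2}$ vanishes at $0$, is negative at $\frac12$ and is positive at $\frac32$. Let $x_-<\frac12<x_+$ be its nearest zeros on either side of $\frac12$, and put
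$$\mathcal R=\{x_-\le x\le x_+,\ \gamma_{s_1}(x)\le y\le\gamma_{s_2}(x)\}.$$
Every point of $\partial\mathcal R$ lies on some $\Gamma_{s_i}$. Its orbit under $F_{s_i}$ converges to the origin, so (2) shows that $f\ge0$ along this orbit. Writing $h_K$ for the $K$-step objective, we obtain
$$h_K+\Delta\ge\omega_2\Delta\quad\text{on }\partial\mathcal R,\ \text{for every }K.\tag{16}$$

*Step 3: an interior point escapes.* Let $z_0$ be the midpoint of the section of $\mathcal R$ at $x=\frac12$. Fix $s\in\{s_1,s_2\}$, and put $z_0'=(\frac12,\gamma_s(\frac12))$. By (7), $\|z_0-z_0'\|\ge\eta/c$.

Let $\zeta_j=F_s^j(z_0)-F_s^j(z_0')$ and $G(x,y)=y^2-x^2$. The orbit of $z_0'$ stays in $\mathcal U$. While the orbit of $z_0$ does too, $\zeta_{j+1}=(I-sD+O(\nu s))\zeta_j$. Therefore
$$G(\zeta_{j+1})\ge G(\zeta_j)+s\|\zeta_j\|^2\ge(1+s)G(\zeta_j).$$
We have $G(\zeta_0)\ge\eta^2/c$, and $G(\zeta_j)\le4$ while both points lie in $\mathcal U$. Hence the orbit of $z_0$ leaves $\mathcal U$ within $c\log(1/\eta)/\eta$ steps.

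The bound $|x|\le\frac12$ persists up to and including the exit step, because $(1-s)/2+O(\nu s)\le\frac12$. At the exit point $1<|y|\le2$, so $f\le\frac18-\frac12+O(\nu)\le-\frac14$.

The compact set $\{-\Delta+\omega_2\Delta/2\le f\le-\frac14\}$ contains no stationary point. By (2), at most $c/\eta$ further steps give $f+\Delta<\omega_2\Delta/2$. This holds for both tasks and persists afterwards. Hence $h_K(z_0)+\Delta<\omega_2\Delta$ for some $K\le c\log(1/\eta)/\eta$.

*Step 4: choosing $K$.* Let $\mu_K=\min_{\mathcal R}h_K+\Delta$. Since $f\ge-1$ on $\mathcal U$, we have $\mu_0\ge\Delta-1>\omega_2\Delta+1$. One step changes $f$ by at most $c\eta$, so $\mu_{K+1}\ge\mu_K-c\eta$.

Take the first $K$ with $\mu_K<\omega_2\Delta$. Then
$$\frac1{c\eta}\le K\le\frac{c\log(1/\eta)}\eta,\qquad\mu_K\ge\omega_2\Delta-c\eta.$$
By (16), the minimum of $h_K$ over $\mathcal R$ is attained in the interior. This point is the required local minimizer. ∎

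### Details on the LQR example

Let $\chi=1-\nu(1/\Lambda+1/\lambda)$. The task behind (5) has the following parameters.

| $A$ | $B$ | $Q$ | $R$ | $\mathbb E\,\xi_0^2$ |
|---|---|---|---|---|
| $\sqrt\nu/\chi$ | $\sqrt\nu\,(1\ \ 1)$ | $1-\nu/\chi$ | $D-B^\top B$ | $(1-\nu)/2$ |

For small $\nu$, we have $Q>0$ and $R\succ0$. Put $W^*=D^{-1}B^\top A$ and $W=W^*+z$. Since $BD^{-1}B^\top=1-\chi$, we have $A-BW=\sqrt\nu\,u$ with $u=1-x-y$. Completing the square gives
$$Q+W^\top RW=1-(A-BW)^2+z^\top Dz.$$
Summing the geometric series in the definition of $C$ yields
$$C(W)=\frac{1-\nu}2\left(1+\frac{z^\top Dz}{1-\nu u^2}\right)=C(W^*)+\tfrac12z^\top Dz+\nu N_\nu(z).$$
Thus $W^*$ is optimal and $\nabla^2C(W^*)=D$. All gains in $W^*+\mathcal U$ are stabilizing when $\nu<1/16$.
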